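# Shifting Regret, Nested Memories, and Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction against a moving comparator. Existing shifting bounds for $N\times N$ matrices charge at least $\log N$ for each unit of the comparator's path, whatever its shape. We run mirror descent on increasing chains in a cone, whose first element is the prediction and whose other elements act as memories of growing capacity. The regret on every interval is controlled by the cost of maintaining such memories along the comparator. For trace-bounded matrices this replaces $\log N$ by the von Neumann entropy of the path, or by the logarithm of the dimension of the recent past needed to express each new comparator, apart from a one-time charge for new directions. Both bounds are minimax optimal up to universal constants, for every spectrum and every sequence of such dimensions, and a single forecaster attains them all.

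## 1. Introduction

When data change over time, a forecaster should be compared with a sequence of predictors, and its regret must depend on how complicated that sequence is. The customary measure is the length of the path. Length ignores the fact that a path may move mostly in a few directions, or keep returning to directions it has just used. This paper determines how much such structure is worth in matrix prediction.

Shifting bounds go back to the fixed-share algorithm (Herbster & Warmuth, 1998) and to online gradient descent (Zinkevich, 2003). György & Szepesvári (2016) gave a common analysis for mirror descent. In their Theorem 3 the path length is multiplied by a bound on the gradient of the regularizer, and their Theorem 7 applies this to trace-bounded matrices. For density matrices and trace-norm path length $V\ge1$, the resulting rate is $\sqrt{TV\log(NT)}$, which Chen et al. (2024) achieve without knowing $V$. The reduction of Pasteris et al. (2024) removes $\log T$ for piecewise constant comparators, giving $\sqrt{Tk\log N}$ for $k$ segments. For Euclidean path length, see Zhang et al. (2018), Cutkosky (2020) and Wang et al. (2026). These bounds do not distinguish a familiar direction from a new one.

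For experts, that distinction is made by algorithms with long-term memory (Bousquet & Warmuth, 2002; Koolen et al., 2012; Zheng et al., 2019; Robinson & Herbster, 2021). These pay $\log N$ once for each expert in a recurring pool, and the decaying scheme of Bousquet and Warmuth also favors recently used experts. Closest to our complexity measure, Cesa-Bianchi et al. (2012) measure a pool on the simplex by the mass of one vector that dominates all comparators. Warmuth & Kuzmin (2008) experimented with mixing in past density matrices. Finite pools in continuous classes are studied by Herbster et al. (2020) and Assos et al. (2026). A matrix path, however, may never repeat a value and may span the whole space, so that no small pool describes it.

Here we use memories of all capacities $1,2,4,\dots$ together, and allow each of them to move. The main tool is a regularizer on chains whose partial gradients are bounded, and whose curvature is preserved, independently of the number of memories. It gives a general shifting bound in which only the local oscillation of the original gradient appears (Theorems 3 and 5). For matrices we obtain bounds in terms of the spectrum of the path and of its reuse of directions (Theorem 6), with matching lower bounds (Corollary 7). In particular, the regret can be $O(\sqrt{TV})$, with no logarithm, for paths that span all of $\mathbb R^N$.

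## 2. Preliminaries

Let $X$ be a finite-dimensional inner product space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We write $\lg=\log_2$. In round $t\in[1,T]$ the forecaster picks $w_t$ from a non-empty compact convex set $K$ and suffers a convex loss $\ell_t(w_t)$. It observes a subgradient $f_t$ at $w_t$, which lies in a known set $\mathcal L$. The regret against $u_q^s=(u_q,\dots,u_s)\in K^{s-q+1}$ is
$$
\mathcal R(u_q^s)=\sum_{t=q}^s\big(\ell_t(w_t)-\ell_t(u_t)\big)\le\sum_{t=q}^s\langle f_t,w_t-u_t\rangle .
$$
All our upper bounds are proved for the right-hand side, with arbitrary $f_t\in\mathcal L$. The *variation* of a sequence includes its first element:
$$
V(u_q^s)=\|u_q\|+\sum_{t=q+1}^s\|u_t-u_{t-1}\|.
$$

Let $A\supset K$ be a closed, convex, pointed cone with non-empty interior $A^\circ$, and write $x\preceq y$ if $y-x\in A$. Capacity is measured by a closed convex set $B$ with $K\subset B\subset A$, such that $0\preceq x\preceq y\in B$ implies $x\in B$. Fix an integer $L\ge1$ and a point $\bar z\in A^\circ\cap 2^LB$ with $u\preceq\bar z$ for all $u\in K$.

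The regularizer $R$ is convex and continuously differentiable on $A^\circ$, with Bregman divergence $D_R(x,y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle$. We assume that, for some $\Lambda,\sigma>0$ and all $x,y\in A^\circ$ with $x,y\preceq\bar z$,
$$
\|\nabla R(x)-\nabla R(y)\|_*\le\Lambda\qquad\text{if }x\preceq4y\text{ and }y\preceq4x, \tag{1}
$$
$$
D_R(x,y)\ge\frac{\langle f,x-y\rangle^2}{6\sigma^2}\qquad\text{if }x,y\in3B\text{ and }f\in\mathcal L. \tag{2}
$$
Condition (1) allows unbounded gradients. Condition (2) is strong convexity with respect to the losses, as used by Christiano (2014) and Moridomi et al. (2018).

## 3. The nested mirror descent algorithm

Consider the compact convex sets of chains
$$
Z_+=\{z\in X^L:0\preceq z_0\preceq\dots\preceq z_{L-1}\preceq\bar z\},
$$
$$
Z=\{z\in Z_+:z_0\in K,\ z_l\in2^lB\text{ for all }l\},
$$
with the norm $\|z\|=\sum_l\|z_l\|$. Note that $(u,\dots,u)\in Z$ for every $u\in K$. One may picture $z_l$ as a cache of capacity $2^l$ that contains all smaller caches, as in the storage hierarchies of Mattson et al. (1970).

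With the conventions $z_{-1}=0$ and $z_L=\bar z$, define, for $0\le i\le L$,
$$
x_i(z)=\sum_{j=0}^L4^{-|i-j|}(z_j-z_{j-1}),\qquad \Psi(z)=\sum_{i=0}^Lp_iR(x_i(z)),
$$
where $p_0=p_L=4/3$ and $p_i=1$ otherwise. On $Z_+$ the increments $z_j-z_{j-1}$ belong to $A$ and sum to $\bar z$. Therefore
$$
4^{-L}\bar z\preceq x_i\preceq\bar z,\qquad x_i\preceq4x_{i+1},\qquad x_{i+1}\preceq4x_i. \tag{3}
$$
In particular, $\Psi$ is convex and differentiable on a neighborhood of $Z_+$. Shifting the argument of an entropy to bound its gradient is a known device (Buchbinder et al., 2012). Here the shift is supplied by the memories and is learned along with the prediction.

**Algorithm 1** Nested mirror descent (NMD), with step size $\eta>0$.

1. Choose $v^{(1)}\in\operatorname{argmin}_{z\in Z}D_\Psi(z,0)$.
2. In round $t$, predict $w_t=v^{(t)}_0$ and choose
$$v^{(t+1)}\in\operatorname{argmin}_{z\in Z}\big[\eta\langle f_t,z_0\rangle+D_\Psi(z,v^{(t)})\big].$$

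We use the usual one-step inequality (e.g., Beck & Teboulle, 2003). It is the optimality condition $\langle g+\nabla\Psi(v')-\nabla\Psi(v),z-v'\rangle\ge0$ written in terms of divergences.

**Lemma 1.** *Let $v\in Z_+$, and let $v'$ minimize $\langle g,\cdot\rangle+D_\Psi(\cdot,v)$ over $Z$. Then, for all $z\in Z$,*
$$\langle g,v'-z\rangle\le D_\Psi(z,v)-D_\Psi(z,v')-D_\Psi(v',v).$$

### 3.1. Shifting regret

The next lemma is the core of the analysis. Neither of its bounds depends on $L$.

**Lemma 2.** *For $z\in Z_+$ and $0\le l<L$, we have $\|\nabla_{z_l}\Psi(z)\|_*\le5\Lambda/3$. For $z,z'\in Z$ and $f\in\mathcal L$,*
$$D_\Psi(z,z')\ge\frac{\langle f,z_0-z_0'\rangle^2}{8\sigma^2}.$$

*Proof.* Fix $l$, and put $c_i=4^{-|i-l|}$ and $g_i=\nabla R(x_i(z))$. The coefficient of $z_l$ in $x_i$ is $c_i-c_{i-1}$. The boundary weights satisfy $p_0(c_0-c_{-1})=c_0$ and $p_L(c_L-c_{L-1})=-c_{L-1}$. Hence
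$$
\nabla_{z_l}\Psi(z)=\sum_{i=0}^Lp_i(c_i-c_{i-1})g_i=\sum_{i=0}^{L-1}c_i(g_i-g_{i+1}).
$$
The first claim follows from (1), (3) and $\sum_ic_i\le5/3$.

For the second claim, expand
$$
x_0=\frac34\sum_{l=0}^{L-1}4^{-l}z_l+4^{-L}\bar z,\qquad x_1=-\frac34z_0+3\sum_{l=1}^{L-1}4^{-l}z_l+4^{1-L}\bar z .
$$
Let $z\in Z$. By convexity of $B$, we have $x_0\in\frac32B$ and $x_1+\frac34z_0\in(3-2^{1-L})B$. Thus both $x_0$ and $x_1$ lie in $3B$. The expansion also gives $z_0=\frac{16}{15}x_0-\frac4{15}x_1$.

The maps $x_i$ are affine, so $D_\Psi(z,z')=\sum_ip_iD_R(x_i(z),x_i(z'))$. By Cauchy–Schwarz and (2),
$$
\langle f,z_0-z_0'\rangle^2\le\frac{272}{225}\sum_{i=0}^1\langle f,x_i(z)-x_i(z')\rangle^2\le8\sigma^2D_\Psi(z,z').\qquad\square
$$

Define the *memory cost* of a comparator as the least variation of a sequence of chains built on it:
$$
\mathcal C(u_q^s)=\min\Big\{\|z^{(q)}\|+\sum_{t=q+1}^s\|z^{(t)}-z^{(t-1)}\|\ :\ z^{(t)}\in Z,\ z_0^{(t)}=u_t\Big\}.
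$$
These chains are chosen in hindsight and are not known to the forecaster. By the triangle inequality, $\mathcal C$ does not increase when we pass to a subinterval. Let $\kappa=10\Lambda/3$.

**Theorem 3.** *For every $\eta>0$ and every $u_1^T\in K^T$, NMD satisfies*
$$\mathcal R(u_1^T)\le\frac{\kappa\,\mathcal C(u_1^T)}{\eta}+2\eta\sigma^2T.$$

*Proof.* Let $z^{(1)},\dots,z^{(T)}$ attain $\mathcal C(u_1^T)$, and put $y_t=\langle f_t,w_t-w_{t+1}\rangle$. Lemmas 1 and 2 give
$$
\eta\langle f_t,w_t-u_t\rangle\le D_\Psi(z^{(t)},v^{(t)})-D_\Psi(z^{(t)},v^{(t+1)})+\eta y_t-\frac{y_t^2}{8\sigma^2}.
$$
The last two terms total at most $2\eta^2\sigma^2$. For $z,z',v\in Z_+$, the gradient bound of Lemma 2 yields
$$
D_\Psi(z,v)-D_\Psi(z',v)=\Psi(z)-\Psi(z')-\langle\nabla\Psi(v),z-z'\rangle\le\kappa\|z-z'\|. \tag{4}
$$
Lemma 1 with $g=0$, followed by (4) with $z'=v=0$, gives
$$D_\Psi(z^{(1)},v^{(1)})\le D_\Psi(z^{(1)},0)\le\kappa\|z^{(1)}\|.$$
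Now sum over $t$, drop the term $-D_\Psi(z^{(T)},v^{(T+1)})\le 0$, and apply (4) to $D_\Psi(z^{(t)},v^{(t)})-D_\Psi(z^{(t-1)},v^{(t)})$ for each $t\ge2$. $\square$

The constant chains $(u_t,\dots,u_t)$ show that $\mathcal C\le LV$, which gives a path-length bound of the usual kind. Other chains do better because a movement is charged only at the levels that have to follow it.

**Example 4.** One level recovers the familiar bound on the unit $p$-norm ball, $1<p\le2$. Take $A=\{(r,u):\|u\|_p\le r\}$ with the norm $|r|+\|u\|_p$. Let $K=A\cap\{r=1\}$, $B=A\cap\{r\le1\}$, $L=1$, $\bar z=(2,0)$ and $R(r,u)=\|u\|_p^2/2$. Then $\Lambda=2$. For gradients $(0,g)$ with $\|g\|_{p/(p-1)}\le1$, strong convexity gives (2) with $\sigma^2=1/(3(p-1))$. Since $\mathcal C=V$, the best step size gives regret $O(\sqrt{TV/(p-1)})$.

### 3.2. Unknown cost and arbitrary intervals

We dispense with tuning by combining the dyadic restarts of Daniely et al. (2015) with the multi-rate Prod update of Gaillard et al. (2014). Let $\tau>0$ satisfy $|\langle f,u-u'\rangle|\le2\sigma\sqrt\tau$ for all $f\in\mathcal L$ and $u,u'\in K$.

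Take every dyadic interval $J=[i2^h+1,(i+1)2^h]\subset[1,T]$ and every integer $k\ge0$ with $4^k\le|J|$. For each pair $\nu=(J,k)$, run a copy of NMD during $J$, and set
$$
\eta_\nu=\frac{2^k\sqrt\tau}{\sigma\sqrt{|J|}},\qquad\pi_\nu=2^{-k}\Big(\frac{|J|}{2T}\Big)^2,\qquad\beta_\nu=\min\Big\{\frac12,\sqrt{\frac{\ln(1/\pi_\nu)}{|J|}}\Big\}.
$$
The copy uses step size $\eta_\nu$ and predicts $w_{t,\nu}$. Let $r_{t,\nu}=\langle f_t,w_t-w_{t,\nu}\rangle/(2\sigma\sqrt\tau)$ for $t\in J$, and $r_{t,\nu}=0$ otherwise. Put $\omega_{t,\nu}=\pi_\nu\prod_{t'<t}(1+\beta_\nu r_{t',\nu})$.

*Aggregated NMD* predicts the average $w_t$ of the active copies, with weights proportional to $\beta_\nu\omega_{t,\nu}$, and passes $f_t$ to all of them. At any time $O(\lg^2(2T))$ copies are active.

**Theorem 5.** *For every interval $[q,s]\subset[1,T]$ of length $n$ and every comparator, aggregated NMD satisfies*
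$$\mathcal R(u_q^s)\le180\,\sigma\sqrt{n\big(\kappa\,\mathcal C(u_q^s)+\tau\ln(2T/n)\big)}.$$

*Proof.* There are at most $T/2^h$ dyadic intervals of length $2^h$, so $\sum_\nu\pi_\nu\le1$. The choice of $w_t$ makes $\sum_\nu\beta_\nu\omega_{t,\nu}r_{t,\nu}=0$. The total weight is therefore constant, and $\omega_{T+1,\nu}\le1$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get $\sum_tr_{t,\nu}\le\ln(1/\pi_\nu)/\beta_\nu+\beta_\nu|J|$. Using this if $\beta_\nu<1/2$, and $r_{t,\nu}\le1$ otherwise, gives
$$
\sum_{t\in J}\langle f_t,w_t-w_{t,\nu}\rangle\le4\sigma\sqrt{\tau|J|\ln(1/\pi_\nu)}. \tag{5}
$$

Put $c=\kappa\,\mathcal C(u_q^s)+\tau$, and let $J\subset[q,s]$ be dyadic. We claim that
$$
\sum_{t\in J}\langle f_t,w_t-u_t\rangle\le8\sigma\sqrt{|J|\big(c+2\tau\ln(2T/|J|)\big)}. \tag{6}
$$
If $c\ge\tau|J|$, this follows from the trivial bound $2\sigma\sqrt\tau|J|$. Otherwise choose $k$ with $4^k\tau\le c<4^{k+1}\tau$. By Theorem 3, copy $(J,k)$ has regret at most $4\sigma\sqrt{c|J|}$. Adding (5) and using $\tau k\ln2\le c$ proves (6).

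The maximal dyadic subintervals of $[q,s]$ partition it. For each $j\ge0$, at most two of them have length in $(n2^{-j-1},n2^{-j}]$, and these satisfy $\ln(2T/|J|)\le(j+2)\ln(2T/n)$. Also $\tau\le2\tau\ln(2T/n)$. Summing (6) gives the theorem, since $16\sum_{j\ge0}2^{-j/2}\sqrt{2j+6}<180$. $\square$

## 4. Application to prediction over trace-bounded matrices

Now let $X$ be the space of symmetric $N\times N$ matrices, with $\langle U,F\rangle=\operatorname{tr}(UF)$ and the trace norm. Let $A$ be the positive semidefinite cone. (The arguments also apply to Hermitian matrices.) As in György & Szepesvári (2016), assume
$$
\frac\tau NI\in K\subset K_\tau=\{W\succeq0:\operatorname{tr}W\le\tau\},\qquad\mathcal L\subset\mathcal L_\gamma=\{F:\|F^2\|_*\le\gamma\}.
$$
Let $\sigma>0$ satisfy $\sigma^2\ge\sup_{W\in K,F\in\mathcal L}\langle W,F^2\rangle$. The choice $\sigma^2=\tau\gamma$ is always allowed. In the $(\beta,\tau,\gamma)$ problem of Hazan et al. (2012), where $W_{ii}\le\beta$ and $F^2$ is diagonal with trace at most $\gamma$, one can take $\sigma^2=\beta\gamma$.

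We run NMD with $R(W)=\operatorname{tr}(W\ln W-W)$ and
$$
B=\{W\in K_\tau:\langle W,F^2\rangle\le\sigma^2\ \text{for all }F\in\mathcal L\},\qquad L=6+\lceil2\lg N\rceil,\qquad\bar z=2^L\frac\tau NI .
$$
Thus $L\le7\lg(2N)$ and $\bar z\succeq64N\tau I$. If $\sigma^2=\tau\gamma$, then $B=K_\tau$. Each update is a convex program in $L$ matrices.

We describe the shape of a path $U_q^s$ in two ways.

**Spectrum.** Write $|M|=(M^2)^{1/2}$. Let $a_1\ge\dots\ge a_N$ be the eigenvalues of the *variation matrix*
$$S=U_q+\sum_{t=q+1}^s|U_t-U_{t-1}|,$$
whose trace is $V=V(U_q^s)$. Define
$$
H(a)=\sum_{i=1}^Na_i\lg(2i)+\lg(2N)\sum_{i=1}^N\min\{a_i,\tau\}.
$$
The first sum lies between $V(1+h)/2$ and $V(1+h)$, where $h$ is the von Neumann entropy of $S/V$ in bits. The upper estimate follows from $a_i/V\le1/i$, and the lower one from Gibbs' inequality with weights $1/(2i^2)$. The second term charges each direction at most $\tau\lg(2N)$, however often it is used.

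**Reuse.** Split $[q,s]$ into consecutive segments on which the comparator is constant, with values $\bar U_1,\dots,\bar U_k$.

- The *stack distance* $\delta_j$ is the position of $\bar U_j$ among the distinct earlier values, listed from the most recently used.
- The *reuse dimension* $d_j$ is the smallest dimension of a space $E(r,j-1)$ that contains the range of $\bar U_j$. Here $E(r,j)$ denotes the range of $\bar U_r+\dots+\bar U_j$.

Either quantity is $\infty$ when no such position or space exists. A matrix that has never appeared can still have a small reuse dimension. For either sequence, put
$$G(d)=\tau\sum_{j=1}^k\lg\big(2\min\{d_j,N\}\big).$$
For stack distances, this is the type of cost achieved by move-to-front coding (Bentley et al., 1986).

**Theorem 6.** *For every $\eta>0$, NMD satisfies $\mathcal R(U_1^T)\le5\,\mathcal C(U_1^T)/\eta+2\eta\sigma^2T$. On every interval $[q,s]$ of length $n$, aggregated NMD satisfies*
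$$\mathcal R(U_q^s)\le180\,\sigma\sqrt{n\big(5\,\mathcal C+\tau\ln(2T/n)\big)},\qquad\mathcal C=\mathcal C(U_q^s).$$
*The memory cost obeys the following bounds.*

*(i) For every admissible $\sigma$, we have $\mathcal C\le7V\lg(2N)$ and $\mathcal C\le14\,G(\delta)$.*

*(ii) If $\sigma^2=\tau\gamma$, then $\mathcal C\le336\,H(a)$.*

*(iii) Let $\sigma^2=\tau\gamma$. For each segment $j$, choose any orthogonal projections $\Pi_{j,0}\preceq\dots\preceq\Pi_{j,L-1}$ with $\operatorname{rank}\Pi_{j,l}<2^l$, and set $\Pi_{0,l}=0$. Then*
$$
\mathcal C\le6\sum_{j=1}^k\sum_{l=0}^{L-1}\Big(\tau\|\Pi_{j,l}-\Pi_{j-1,l}\|+\langle\bar U_j,I-\Pi_{j,l}\rangle\Big). \tag{7}
$$
*In particular, $\mathcal C\le84\,G(d)$ if all the $\bar U_j$ have rank one.*

Compared with Theorem 7 of György & Szepesvári (2016), the first bound in (i) keeps the variance term up to a factor of two, has no $\log T$, and needs no condition $\eta\sqrt\gamma\le1$. The other bounds go below $V\log N$. Inequality (7) allows comparators of any rank that lie only approximately in subspaces, which may themselves drift at a different speed for each dimension.

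We give the consequences first and the proofs afterwards. For $a_1\ge\dots\ge a_N\ge0$, let $\mathcal U(a)$ be the set of paths $U_1^T$ whose spectrum $a'$ satisfies $\sum_{i>j}a_i'\le\sum_{i>j}a_i$ for all $j\ge0$. For the reuse dimensions $d=(d_1,\dots,d_k)$ of any rank-one sequence, let $\mathcal U'(d)$ be the set of paths with at most $k$ rank-one segments, the $j$th of which has reuse dimension at most $d_j$.

**Corollary 7.** *Let $K=K_\tau$ and $\mathcal L=\mathcal L_\gamma$. For all $N$, $T$, $d$, and all $a$ with $\sum_ia_i\ge\tau$, the minimax regrets against $\mathcal U(a)$ and $\mathcal U'(d)$ are, respectively,*
$$
\Theta\Big(\min\big\{\tau\sqrt\gamma\,T,\ \sqrt{\tau\gamma TH(a)}\big\}\Big)\qquad\text{and}\qquad\Theta\Big(\min\big\{\tau\sqrt\gamma\,T,\ \sqrt{\tau\gamma TG(d)}\big\}\Big),
$$
*with universal constants. Aggregated NMD attains all these rates simultaneously. The lower bounds hold even for randomized forecasters that know $a$ or $d$.*

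**Example 8.** Let $\tau=\gamma=1$. Suppose $a_i=O(V/i^2)$ and $V\ge\lg^2(2N)$. Then $H(a)=O(V+\sqrt V\lg(2N))=O(V)$, so the regret is $O(\sqrt{TV})$. The path may have full rank and need not repeat any value.

Next, let $b_1,\dots,b_N$ be an unknown orthonormal basis. In phase $i$, let the comparator start at $b_ib_i^\top$, jump through at least $\lg N$ distinct rank-one projections in the plane of $b_i$ and $b_{i+1}$, and end at $b_{i+1}b_{i+1}^\top$. The spectrum may now be essentially flat. Nevertheless, all but $N$ of the $k$ reuse dimensions are at most two, so the regret is $O(\sqrt{Tk})$.

In both cases the matrix bounds recalled in the introduction are larger by a factor of order at least $\sqrt{\log N}$ (in the second case, when the jumps have constant size).

*Remark.* As printed, Theorem 7 of György & Szepesvári (2016) multiplies the path length by at most $\log\tau$ when $\tau(1-\alpha+\alpha/N)\ge1$, where $\alpha$ is the sharing rate. Their iterates can have eigenvalues near $\alpha\tau/N$, so this coefficient must also cover $\log(N/(\alpha\tau))$. Our comparisons use the corrected value. Corollary 7 with $\tau=2$ and $a_i=(\lg N)/N$ shows that the correction is necessary.

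*Proof of Theorem 6.* The logarithm is operator monotone, so $W\preceq4W'$ implies $\ln W\preceq\ln W'+(\ln4)I$. Hence (1) holds with $\Lambda=\ln4$, and $\kappa<5$.

To check (2), work in an eigenbasis of a positive definite $W$ with eigenvalues $\lambda_i$. The derivative formula for the matrix logarithm, and the fact that the logarithmic mean is at most the arithmetic mean, give
$$
\nabla^2R(W)[\Delta,\Delta]=\sum_{i,j}\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}\Delta_{ij}^2\ge\sum_{i,j}\frac{2\Delta_{ij}^2}{\lambda_i+\lambda_j}.
$$
The quotient is read as $1/\lambda_i$ when $\lambda_i=\lambda_j$. Since $\sum_{i,j}F_{ij}^2(\lambda_i+\lambda_j)/2=\langle W,F^2\rangle$, Cauchy–Schwarz yields
$$\langle F,\Delta\rangle^2\le\langle W,F^2\rangle\,\nabla^2R(W)[\Delta,\Delta].$$
On $3B$ we have $\langle W,F^2\rangle\le3\sigma^2$, so Taylor's theorem gives (2). Finally, $\langle F,W\rangle^2\le\operatorname{tr}(W)\langle W,F^2\rangle\le\tau\sigma^2$ on $K$. The regret bounds now follow from Theorems 3 and 5. It remains to construct chains.

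*Part (i).* Constant chains give $\mathcal C\le LV$. For the second bound, let $z_l$ be the sum of the $\min\{2^l,N\}$ most recently used distinct values, including the current one, or of all of them if there are fewer. These chains belong to $Z$. At segment $j$, level $l$ is unchanged if $\delta_j\le\min\{2^l,N\}$, and otherwise moves by at most $2\tau$. At most $\lg(2\delta_j)$ levels move if $\delta_j\le N$, and at most $L$ in any case.

*Part (ii).* Let $m=|\{i:a_i\ge\tau\}|$. If $m=0$, then $H(a)\ge V\lg(2N)$ and (i) suffices. Otherwise let $J=\lceil\lg(m+1)\rceil$, so that $2^J\le2m$. For $0\le j\le J$, let $\Gamma_j$ project onto the orthogonal complement of the top $\min\{2^j-1,m\}$ eigenvectors of $S$. Then $Q_j=\Gamma_{j-1}-\Gamma_j$ is a projection of rank at most $2^{j-1}$. Define
$$
\varepsilon_j=\frac{2^{-j}}4+\frac{(2/3)^{J-j}}{12},\qquad\theta_j=1-\sum_{i=1}^j\varepsilon_i\ge\frac12,\qquad M_{t,j}=\frac{\Gamma_jU_t\Gamma_j}{\theta_j}+\tau\sum_{i=1}^j\frac{Q_i}{\varepsilon_i}.
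$$
We have $M_{t,0}=U_t$. The inequality $\|x+y\|_2^2/(\theta+\varepsilon)\le\|x\|_2^2/\theta+\|y\|_2^2/\varepsilon$ implies
$$
\frac{\Gamma_{j-1}U_t\Gamma_{j-1}}{\theta_{j-1}}\preceq\frac{\Gamma_jU_t\Gamma_j}{\theta_j}+\frac{Q_jU_tQ_j}{\varepsilon_j}.
$$
As $Q_jU_tQ_j\preceq\tau Q_j$, it follows that $M_{t,j-1}\preceq M_{t,j}$.

The two summands of $\varepsilon_i$ give, respectively,
$$
\sum_{i=1}^j\frac{\operatorname{tr}Q_i}{\varepsilon_i}\le2\sum_{i=1}^j4^i,\qquad\sum_{i=1}^J\frac{\operatorname{tr}Q_i}{\varepsilon_i}\le6\cdot2^J\sum_{i=1}^J(3/4)^{J-i}\le48m.
$$
By the first estimate, $\operatorname{tr}M_{t,j}\le16^j\tau$. By the second, $M_{t,J}\preceq(2+48m)\tau I\preceq\bar z$. Hence $z_l^{(t)}=M_{t,\min\{\lfloor l/4\rfloor,J\}}$ defines chains in $Z$.

Splitting a symmetric $\Delta$ into its positive and negative parts shows that $\|\Gamma_j\Delta\Gamma_j\|\le\langle\Gamma_j,|\Delta|\rangle$. The variation of $t\mapsto M_{t,j}$ is therefore at most $2\langle\Gamma_j,S\rangle+48m\tau$. Each $j<J$ is used on at most four levels, so
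$$
\mathcal C\le8\sum_{j<J}\langle\Gamma_j,S\rangle+2L\langle\Gamma_J,S\rangle+48Lm\tau .
$$
For $j<J$ we have $\langle\Gamma_j,S\rangle=\sum_{i\ge2^j}a_i$, so the sum over $j<J$ is at most $\sum_ia_i\lg(2i)$. Moreover, $\langle\Gamma_J,S\rangle+m\tau=\sum_i\min\{a_i,\tau\}$. Since $48L\le336\lg(2N)$, this proves (ii).

*Part (iii).* We use the shorted operator of Anderson (1971). For $U\in K_\tau$ and a projection $\Pi$, define a symmetric matrix $\Phi(U,\Pi)$ by
$$
x^\top\Phi(U,\Pi)x=2\tau\|x\|_2^2-\min_{y\in\operatorname{range}\Pi}(x+y)^\top(2\tau I-U)(x+y).
$$
Then $\Phi(U,0)=U$, the matrix $\Phi(U,\Pi)$ increases with $\Pi$, and $\Phi(U,\Pi)\preceq2\tau I\preceq\bar z$.

Write $U$ in blocks with respect to the range of $\Pi$ and its complement. Carrying out the minimization gives $\Phi(U,\Pi)=2\tau\Pi+Y$, where $Y$ is supported on the complement and
$$Y=U_{22}+U_{21}(2\tau I-U_{11})^{-1}U_{12}\succeq0.$$
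Since $(2\tau I-U_{11})^{-1}\preceq I/\tau$ and $U_{21}U_{12}\preceq(U^2)_{22}\preceq\tau U_{22}$, we have $\|Y\|\le2\langle U,I-\Pi\rangle$. In particular, $\operatorname{tr}\Phi(U,\Pi)\le2\tau(\operatorname{rank}\Pi+1)$.

On segment $j$ we may thus use the chain $z_0=\bar U_j$, $z_{l+1}=\Phi(\bar U_j,\Pi_{j,l})$ for $0\le l\le L-2$. Level $l+1$ has variation at most
$$\sum_j\big(2\tau\|\Pi_{j,l}-\Pi_{j-1,l}\|+4\langle\bar U_j,I-\Pi_{j,l}\rangle\big).$$
Level $0$ has variation at most $2\sum_j\operatorname{tr}\bar U_j$. As $\Pi_{j,0}=0$, adding these bounds proves (7).

Now suppose that every $\bar U_j$ has rank one. For $l\ge1$, let $\Pi_{j,l}$ project onto the largest space $E(r,j)$ of dimension less than $2^l$. Then $\langle\bar U_j,I-\Pi_{j,l}\rangle=0$. The rank of $\Pi_{j,l}$ is $\min\{2^l-1,\dim E(1,j)\}$, which is nondecreasing in $j$.

If $d_j<2^l$, the range of $\Pi_{j-1,l}$ already contains that of $\bar U_j$, and so $\Pi_{j,l}=\Pi_{j-1,l}$. In general, if $\Pi_{j,l}$ has range $E(r,j)$, then $E(r,j-1)$ is a subspace of codimension at most one in the ranges of both projections. Hence $\|\Pi_{j,l}-\Pi_{j-1,l}\|\le2$.

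The inner sum in (7) is thus at most $\tau(1+2\lg d_j)$ for finite $d_j$, and at most $2L\tau$ otherwise. This gives $\mathcal C\le84\,G(d)$. $\square$

Both lower bounds come from a version of the standard argument with random losses on blocks. Fix positive integers $k_1,\dots,k_p$. A *menu rule* offers, at step $b$, a set of $k_b$ coordinates that may depend on the earlier choices $i_1,\dots,i_{b-1}$. A path *conforms* to the rule if it has at most $p$ segments and equals $\alpha_be_{i_b}e_{i_b}^\top$ on segment $b$, where $i_b$ is on the menu and $0<\alpha_b\le\tau/2$.

**Lemma 9.** *For every menu rule and every forecaster, there are linear losses from $\mathcal L_\gamma$ and a conforming path with expected regret at least*
$$\frac{\tau\sqrt\gamma}{20}\min\Big\{T,\ \Big(T\sum_{b=1}^p\lg(2k_b)\Big)^{1/2}\Big\}.$$

*Proof.* Let $\iota_b=\lfloor\lg(2k_b)\rfloor$ and $\iota=\sum_b\iota_b\ge\frac12\sum_b\lg(2k_b)$. If $T\ge\iota$, set $r=\lfloor T/\iota\rfloor$ and $j_b=\iota_b$. Otherwise set $r=1$ and keep only an initial run of steps, with integers $1\le j_b\le\iota_b$ that sum to $T$. In both cases
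$$\sum_bj_b\sqrt r\ge\min\{T,\sqrt{T\iota/2}\}. \tag{8}$$

Segment $b$ consists of $j_b$ stretches of $r$ rounds. Leftover rounds have zero loss and join the last segment. In all other rounds, $F_t$ is $-\sqrt\gamma$ times a diagonal matrix of independent uniform signs. The forecaster's expected loss is zero.

The sum of one coordinate's signs over one stretch is the product of its magnitude and an independent uniform sign, where we toss a coin if the sum vanishes. The sum has second moment $r$ and fourth moment at most $3r^2$. By Hölder's inequality, its expected magnitude is at least $\sqrt{r/3}$.

Call a coordinate lucky in segment $b$ if all its $j_b$ stretch signs are positive. Given the earlier segments, the menu contains a lucky coordinate with probability $1-(1-2^{-j_b})^{k_b}\ge1-e^{-1/2}$. If it does, choose the first one, with $\alpha_b=\tau/2$. If not, choose the first coordinate of the menu, with $\alpha_b=\varepsilon$.

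This choice is independent of the magnitudes. As $\varepsilon\to0$, the comparator's expected gain in the segment therefore tends to at least
$$\frac{1-e^{-1/2}}{2\sqrt3}\,\tau\sqrt\gamma\,j_b\sqrt r>\frac{\tau\sqrt\gamma}{10}\,j_b\sqrt r.$$
Fix a small enough $\varepsilon$, sum over $b$, and use (8). Some realization of the losses and the path achieves at least the average regret. $\square$

*Proof of Corollary 7.* The sum $\sum_ia_i\lg(2i)$ is a nonnegative combination of the tails $\sum_{i>j}a_i$, and
$$\sum_i\min\{a_i,\tau\}=\min_{0\le j\le N}\Big(\tau j+\sum_{i>j}a_i\Big).$$
Hence $H(a')\le H(a)$ throughout $\mathcal U(a)$. The function $G$ is monotone as well, and $H(a),G(d)\ge\tau$. The upper bounds follow from Theorem 6 with $n=T$ and from the trivial bound $2\tau\sqrt\gamma\,T$.

For the lower bound on $\mathcal U(a)$, note that a conforming path has a diagonal variation matrix. Its $i$th entry is at most $\tau$ times the number of segments that use coordinate $i$. We apply Lemma 9 to two rules.

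First, let $\mu=\sum_i\min\{a_i/\tau,1\}\ge1$, and offer all $N$ coordinates in each of $\lfloor\mu\rfloor$ steps. The $j$th tail of the resulting spectrum is at most $\tau\max\{\mu-j,0\}\le\sum_{i>j}a_i$. Conforming paths thus lie in $\mathcal U(a)$, and
$$I_1:=\sum_b\lg(2k_b)\ge\frac\mu2\lg(2N).$$

Second, let $n_i=\lfloor a_i/\tau\rfloor$, and run epochs $h=1,\dots,n_1$. In epoch $h$, offer at each step the coordinates of $\{i:n_i\ge h\}$ not yet chosen in that epoch, until none remain. Coordinate $i$ is used at most $n_i$ times, so $S\preceq\operatorname{diag}(a)$ and conforming paths lie in $\mathcal U(a)$. A menu of size $i$ occurs $n_i$ times, so
$$I_2:=\sum_b\lg(2k_b)=\sum_in_i\lg(2i)\ge\frac1{2\tau}\sum_{i:a_i\ge\tau}a_i\lg(2i).$$

It follows that $H(a)/\tau\le2I_2+2\mu\lg(2N)\le6\max\{I_1,I_2\}$. The better of the two rules gives the lower bound with constant $1/50$.

For $\mathcal U'(d)$, the number of infinite entries before step $j$ equals $\dim E(1,j-1)$ in the sequence that defines $d$. Thus a finite $d_j$ never exceeds this number, and there are at most $N$ infinite entries in all. Offer all unused coordinates when $d_j=\infty$, and the $d_j$ most recently used coordinates otherwise. Conforming paths lie in $\mathcal U'(d)$.

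The menus at the infinite entries have sizes $N,N-1,\dots$, whose geometric mean is at least $(N!)^{1/N}\ge\sqrt N$. Therefore $\sum_b\lg(2k_b)\ge G(d)/(2\tau)$, and Lemma 9 completes the proof. $\square$

## 5. Conclusion

Mirror descent on nested chains turns the cost of caching a comparator into a shifting regret bound. For trace-bounded matrices, one forecaster obtains the minimax rate for every spectrum of the path and every sequence of reuse dimensions, and its upper bounds extend to all intervals. Our lower bounds concern $K_\tau$ with losses in $\mathcal L_\gamma$. We do not know whether parts (ii) and (iii) of Theorem 6 remain true with the smaller variance $\beta\gamma$ of the $(\beta,\tau,\gamma)$ problem.
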